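\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{var}}
\allowdisplaybreaks

\begin{document}

\title{Save-and-Entangle: Long Status Updates in an Energy Harvesting Quantum Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$-symbol status updates sent over an erasure channel by a transmitter with Bernoulli energy arrivals. Saving energy before taking a measurement is known to lower the age of information (AoI). We ask whether the transmitter can also save at the receiver, by sending symbols before the measurement exists. Classically it cannot. With quantum symbols it can store entanglement, which must be paid for with the same energy and sent through the same channel. We find the leading term of the minimum average AoI as $k\to\infty$, for every recharge rate, erasure probability and battery size, with and without per-symbol erasure feedback. We assume noiseless quantum memories and an alphabet that grows faster than $k$. The converse covers all causal codes whose transmission and decoding times do not depend on the measured values. Entanglement lowers the leading term by a factor that can approach, but not reach, two. Without a battery, it helps exactly when the erasure probability is below $5/7$ with feedback, and below $5/14$ without. A quantum transmitter with no battery can outperform every classical transmitter with an infinite one.
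\end{abstract}

\section{Introduction}
We study a sensor that runs on harvested energy and reports its measurements over an erasure channel. A report has $k$ symbols, and each channel use costs one unit of energy. The objective is a small average age of information (AoI) \cite{kaul} at the receiver.

Baknina and Ulukus \cite{BU} introduced this model. They combined maximum distance separable (MDS) and rateless codes with the best-effort and save-and-transmit schemes of \cite{ozel}, and found numerically that saving pays when energy is scarce. Saving works because it moves part of the effort to a time when the update has not been generated, and so is not yet aging. We ask whether the battery is the only place where this effort can be stored. Can a symbol sent \emph{before} a measurement speed up its delivery?

A classical symbol cannot. Suppose, however, that the symbols are quantum systems such as single photons, for which an outage and a loss look alike, just as in \cite{BU}. An early symbol can then be half of an entangled pair, and dense coding \cite{BW} later lets one transmission carry two symbols. The pair costs energy, it may be erased on its way, and it is wasted if the later transmission is erased. Updates therefore become faster but rarer. We determine the best trade-off.

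The AoI of coded updates over classical erasure channels is studied in \cite{yates,najm,fengR}, and single-symbol updates with harvesting and erasures are studied in \cite{fengE}. Reference \cite{BanU} treats rateless coding with a unit battery and gives a policy within a factor $3/2$ of the optimum. The works \cite{ceran,mitro} apply age metrics to entanglement itself, rather than to classical data. Capacities of the quantum erasure channel are found in \cite{BDS}, and its trade-off between communication and entanglement without feedback is found in \cite{HW,MW}.

The closest idea to ours is the generate-entanglement-while-idle protocol of N\"otzel and DiAdamo \cite{ND,DN}, in which a link stores pairs whenever its message buffer is empty. The same use of dense coding appears in distributed learning in \cite{ring}. In our problem a fresh measurement is always available, so idle time is not given and must be bought with age. The capacity results do not supply the converse either. They concern long-run rates, whereas the AoI depends on random and possibly overlapping delivery windows, which may draw on entanglement from the distant past.

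Our main result is a formula for the leading term of the minimum AoI, under the assumptions of Section~\ref{sec:model}. It is attained by a \emph{save-and-entangle} policy, which fills the battery and turns the remaining energy into entanglement. In part of the parameter range, this policy mixes two kinds of updates with different spacings. Feedback does not change the leading term for classical symbols, but it can for quantum symbols.

\section{System Model}\label{sec:model}
Slot $t=1,2,\ldots$ is the interval $(t-1,t]$. In each slot, one unit of energy arrives with probability $p\in(0,1]$. It can be used at once or stored in a battery of size $B\in\{0,1,\ldots,\infty\}$, which starts empty. The transmitter either stays silent or spends one unit to send a $d$-dimensional quantum system (a qudit) $A_t$. The qudit arrives intact if $Z_t=1$ and is erased if $Z_t=0$, where $\mathbb{P}[Z_t=0]=\delta\in[0,1)$. An erased slot and a silent slot look the same to the receiver. We write
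\begin{align}
s=1-\delta,\qquad L=k/s .
\end{align}
At each time $u=0,1,\ldots$, a sample $W_u$, uniform on $d^k$ values, is available to the transmitter. All samples, arrivals and erasures are independent. Both ends have noiseless quantum memories, and they start with no entanglement.

A policy may use an independent random seed. With \emph{feedback}, the transmitter learns $Z_t$ at the end of slot $t$, as in \cite{fengR,BanU}; nothing else is sent back. The decision to transmit in slot $t$ is a function of the seed, the arrivals up to slot $t$, and any feedback so far. Thus, as in \cite{BU}, silence does not encode the samples. The qudit $A_t$ is produced by an arbitrary quantum operation on the transmitter's memory, which may depend on these data and on $W_0,\ldots,W_{t-1}$. Coding across updates, interleaving and preemption are all allowed. A policy is \emph{classical} if it sends only states from a fixed basis.

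We call the seed, the arrivals and the erasures together the \emph{pattern}. Fix a tolerance $\epsilon\ge0$. Under a given pattern, $W_u$ is \emph{decodable} at time $t\geq u+1$ if some measurement of the qudits received by time $t$ returns $W_u$ with error probability at most $\epsilon$, averaged over the samples. The measurement may depend on the pattern. As with MDS and rateless codes, the pattern therefore determines when each update is delivered.

Let $u(t)$ be the largest decodable index, or $0$ if there is none. The average AoI is
\begin{align}
\Delta=\limsup_{T\to\infty}\frac{\E[\Delta_T]}{T},\qquad \Delta_T=\int_0^T(t-u(t))\,dt .
\end{align}
We denote its infimum over a class of policies by $\Delta^*$.

Suppose that by time $T$ the function $u(t)$ jumps to the values $U_1<\cdots<U_N$, at times $U_i+D_i$. Put $U_0=0$, $U_{N+1}=T$, $D_{N+1}=0$ and $Y_i=U_i-U_{i-1}$. The area under the age curve is
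\begin{align}
\Delta_T=\sum_{i=1}^{N+1}\left(\frac{Y_i^2}{2}+Y_iD_i\right). \label{area}
\end{align}

Each class of policies enters our result through one number, the rate at which it can generate entangled pairs:
\begin{align}
r=\begin{cases}
1-\delta, & \text{quantum, with feedback},\\
\max(1-2\delta,0), & \text{quantum, without feedback},\\
0, & \text{classical, with or without}.
\end{cases} \label{rdef}
\end{align}
Consider an update that uses $mL$ transmissions after it is sampled, where $\frac12\le m\le1$. Of these, $(1-m)L$ must be densely coded. With a battery of size $\beta L$, its delay and total energy, in units of $L$, will be
\begin{align}
\tau(m)=\max\left(m,\frac{m-\beta}{p}\right),\quad c_r(m)=m+\frac{1-m}{r}.
\end{align}
Here $c_0(1)=1$, and $c_0(m)=\infty$ for $m<1$. Define
\begin{align}
V(r)=\min_M\left\{\E[\tau(M)]+\frac{1}{2p}\left(\E\sqrt{c_r(M)}\right)^2\right\}, \label{Vdef}
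\end{align}
where $M$ ranges over random variables with values in $[\frac12,1]$.

\begin{theorem}\label{main}
Fix $p$ and $\delta$. Let $k\to\infty$, with $B/L\to\beta\in[0,\infty]$, $\epsilon\to0$, and $d$ a prime such that $d/k\to\infty$. For each class of policies in (\ref{rdef}),
\begin{align}
\Delta^*=\left(V(r)+o(1)\right)\frac{k}{1-\delta}.
\end{align}
The lower bound holds for any alphabet sizes $d\ge2$. The upper bound holds with $\epsilon=0$, and with a receiver that is not given the energy arrivals.
\end{theorem}

The minimization in (\ref{Vdef}) is finite-dimensional. Let $m_0$ be the point of $[\frac12,1]$ nearest to $\beta/(1-p)$, with $m_0=1$ if $p=1$. For $r>0$, $\sqrt{c_r}$ is concave, and $\tau$ is affine on each side of $m_0$. A mean-preserving split of $M$ to the ends of these two intervals does not increase the objective. Hence the minimum is attained with
\begin{align}
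M\in\{\tfrac12,m_0,1\}. \label{three}
\end{align}
For $r=0$ it is attained at $M=1$.

\section{AoI Under the Save-and-Entangle Policy}
In this section we prove the upper bound. We use three known tools, valid for prime $d$.
\begin{itemize}
\item A Reed--Solomon code encodes $k$ symbols into any number of symbols between $k$ and $d$, and any $k$ of these determine the message.
\item If the two ends share a maximally entangled pair, the transmitter can encode two symbols into its half. The receiver recovers both exactly if that half arrives \cite{BW}.
\item If $K\geq 1$, $e\geq0$ and $3\le K+2e\le d$, there is a quantum MDS code that encodes $K$ qudits into $K+2e$ qudits and corrects any $e$ erasures \cite{GBR}.
\end{itemize}

\subsection{The Policy}
Fix $\eta>0$, and take a minimizer $M$ of the form (\ref{three}). Set
\begin{align}
a=\E\sqrt{c_r(M)},\qquad y(m)=\frac{a\sqrt{c_r(m)}}{p}\ge\frac1p .
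\end{align}
Then $\E[y(M)]=a^2/p$ and $\E[c_r(M)/y(M)]=p$.

Choose a list $m_1,\ldots,m_n$, with $n\ge2/\eta$, in which the frequency of each value $m$ is nearly proportional to $\mathbb{P}[M=m]/y(m)$. Write $y_i=y(m_i)$ and $y_{n+1}=y_1$. With exact frequencies, averages weighted by $y_i$ equal expectations over $M$. We can therefore arrange that
\begin{align}
\sum_i c_r(m_i)&\le p\sum_iy_i+\theta,\qquad \theta=\frac{np\eta}{2}, \label{list1}\\
\sum_i\left(\frac{y_i^2}{2}+y_i\tau(m_i)\right)&\le(V(r)+\eta)\sum_iy_i. \label{list2}
\end{align}
The list stays fixed as $k$ grows.

Time is divided into frames of $n$ cycles. Each frame consumes $K=\sum_i\lfloor(1-m_i)L\rfloor$ pairs, which are generated in the previous frame. The transmitter uses only $B'=\min(B,\lceil L\rceil)$ units of its battery. Cycle $i$ begins with a fresh sample and has four phases, whose lengths are rounded up to integers.

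\emph{1) Update phase, $(\tau(m_i)+2\eta/p)L$ slots.} The transmitter prepares $\lceil(m_i+\eta)L\rceil$ qudits. The first $\lfloor(1-m_i)L\rfloor$ are densely coded and carry two symbols each. The others carry one symbol each. These $(1+\eta)L+O(1)$ symbols form a Reed--Solomon codeword for the sample. The qudits are sent in order, one in every slot in which energy is available.

\emph{2) Report phase, $\eta L$ slots.} The transmitter reports which slots were silent since its last report. This lets the receiver place each received qudit within its codeword. The report has $O(k)$ bits, which is $O(k/\log d)=o(k)$ symbols. It is encoded with a Reed--Solomon code that assigns one symbol to each slot of the phase. A symbol is sent only if energy arrives in its slot.

\emph{3) Saving phase, $((m_i+\eta)/p-\tau(m_i))L$ slots.} The transmitter is silent and recharges.

\emph{4) Entangling phase, $(y_{i+1}-m_i/p+\eta)L$ slots.} At each energy arrival, the transmitter sends one qudit toward the pairs of the next frame.

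With feedback, each qudit of the entangling phase is half of a new pair, and both ends keep the first $K$ pairs that are delivered. Without feedback, the transmitter prepares $K$ pairs and encodes their second halves in a quantum MDS code with
\begin{align}
e=\lceil\delta K/r+\theta L/3\rceil .
\end{align}
It sends this one codeword across the entangling phases of the frame. If $K=0$, which is the case when $r=0$, these phases are silent and the policy is classical.

All phase lengths are positive, since $\tau(m)\le m/p$ and $y_i\ge1/p$. All code lengths are $O(k)$, and hence at most $d$ for large $k$. The receiver outputs a sample only if it has the reports, the pairs and the $k$ code symbols that it needs. It can check each condition, so it never errs. When pairs are missing, the transmitter keeps to the schedule and the receiver discards the affected updates.

\subsection{The Average AoI}
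Within each phase, attach the erasures to successive transmissions rather than to slots. This does not change their law. Call a frame \emph{typical} if the following holds in each phase, for every $j$ up to the phase length: the first $j$ slots contain $pj\pm k^{2/3}$ arrivals, and the first $j$ potential transmissions contain $\delta j\pm k^{2/3}$ erasures. Frames are typical independently of each other. By Hoeffding's inequality, each is typical with probability $1-o(1)$.

We first check the battery. In a typical frame, phases 1 and 3 of cycle $i$ harvest $(m_i+3\eta)L-o(k)$ units and spend at most $(m_i+\eta)L+1$. No overflow occurs while phase 1 still has qudits to send, and phases 2 and 4 do not draw on the battery. Each cycle thus either ends with a full battery or raises its level by at least $\eta L$. Since $n\ge2/\eta$, the battery is full after one typical frame. It is then full at the start of each cycle while the frames remain typical.

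Next we check the pairs, assuming $K>0$. By (\ref{list1}), the number of arrivals in the entangling phases of a typical frame is at least
\begin{align}
L\sum_i(py_i-m_i+p\eta)-o(k)\ge\frac Kr+\theta L-o(k).
\end{align}
With feedback $r=s$, so at least $K$ pairs are delivered. Without feedback, the codeword has length $K/r+2\theta L/3+O(1)$ and is sent in full. It suffers $\delta K/r+2\delta\theta L/3+o(k)$ erasures, which is at most $e$ because $\delta<\frac12$.

Finally we check the updates. Starting from a full battery, the number of transmissions possible in phase 1 is the smaller of its length and $B'$ plus its arrivals. By the definition of $\tau$, both are at least $(m_i+2\eta)L-o(k)$. All the qudits are therefore sent, and $(1+\eta)k-o(k)\geq k$ code symbols arrive. The report arrives as well, since $ps\eta L-o(k)$ of its symbols are received.

Thus, if a frame and its predecessor are typical, all updates of that frame are delivered. The $i$th one has delay at most $(\tau(m_i)+O(\eta))L$ and is sampled $(y_i+O(\eta))L$ slots after the previous one. By (\ref{area}) and (\ref{list2}), the average age over the last of three consecutive typical frames is at most $(V(r)+O(\eta))L$.

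The number of frames since the last two consecutive typical frames has a geometric tail, so the age has second moment $O(k^2)$. By the Cauchy--Schwarz inequality, the remaining event, of probability $o(1)$, adds $o(k)$ to the mean age. Letting $k\to\infty$ and then $\eta\to0$ proves the upper bound.

\section{AoI Under Arbitrary Policies}
We now prove the lower bound. Fix $\rho\in(r,1]$, or $\rho=1$ if $r=1$. Put $\kappa=1/\rho-1$, so that $c_\rho(m)=1+\kappa(1-m)$. Divide time into \emph{blocks} of $\ell=\lceil k^{3/4}\rceil$ slots, and let $T\ge k^2$ be a multiple of $\ell$. All error terms below are uniform in $T$ and in the policy.

For a fixed pattern, the samples and all transmitted qudits, including the erased ones, have a joint state. Entropies refer to this state and are in base $d$. They are random variables through the pattern. We write $S(\cdot)$ for von Neumann entropy \emph{conditioned on all the samples}. For disjoint sets of qudits $A,G,G'$, we have \cite{wilde}
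\begin{align}
|S(A|G)|&\le|A|, \label{dim}\\
S(A|GG')&\le S(A|G), \label{ssa}\\
S(A|G)+S(A|G')&\ge0, \label{wm}
\end{align}
where $|A|$ is the number of qudits in $A$.

Let $G_b$ be the set of qudits received in block $b$, and define
\begin{align}
g_b=|G_b|,\qquad F_b=S(G_b|G_1\cdots G_{b-1}).
\end{align}
Write $x^-=\max(-x,0)$. One may think of $F_b^-$ as the entanglement spent in block $b$. We show that fast updates require it, and then that it has to be paid for.

\subsection{The Cost of Fast Updates}
The \emph{window} of delivery $i\le N$ is the set of blocks that meet the slots $U_i+1,\ldots,U_i+D_i$. Let $\nu_i$ be the number of qudits received in these blocks, and put
\begin{align}
k'=(1-\epsilon)k-1,\qquad m_i=\min(1,\nu_i/k').
\end{align}

\begin{lemma}\label{lem:path}
For every pattern, each $m_i\ge\frac12$, and
\begin{align}
k'\sum_{i=1}^Nc_\rho(m_i)\le\sum_b\left(g_b-F_b+\kappa F_b^-\right). \label{path}
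\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal{I}$ be an interval of blocks containing the windows of $j$ deliveries, and let $W'$ denote their samples. Let $G$ and $G'$ be the qudits received in $\mathcal{I}$ and before $\mathcal{I}$, respectively. By Fano's inequality and data processing, each of these samples has mutual information at least $k'$ with $GG'$. The samples are independent, so $I(W';GG')\ge jk'$. By causality, $I(W';G')=0$. Conditioning on the remaining samples can only lower entropy, and so
\begin{align}
jk'\le I(W';G|G')&\le|G|-S(G|G')\nonumber\\
&=\sum_{b\in\mathcal{I}}(g_b-F_b). \label{window}
\end{align}
For a single window, (\ref{window}) and (\ref{dim}) give $k'\le2\nu_i$. For the whole horizon, (\ref{window}) gives
\begin{align}
Nk'\le\sum_b(g_b-F_b). \label{total}
\end{align}

Now keep only the windows with $m_i<1$, and split their union into maximal intervals. If one such interval $\mathcal{I}$ is the union of $j$ of them, then $\sum_{b\in\mathcal{I}}g_b\le\sum_i\nu_i$, the latter sum being over these $j$ windows. By (\ref{window}), $jk'-\sum_i\nu_i\le\sum_{b\in\mathcal{I}}F_b^-$. The intervals are disjoint, so
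\begin{align}
k'\sum_{i=1}^N(1-m_i)\le\sum_bF_b^-.
\end{align}
Adding $\kappa$ times this inequality to (\ref{total}) gives (\ref{path}).
\end{IEEEproof}

\begin{lemma}\label{lem:budget}
For all large $k$, every policy in the class, and every $T$ as above, there is an $s'\in[s,s+k^{-1/4}]$, $s'\le1$, with the following property. When the policy is run on the channel with success probability $s'$, the value of $\E[\Delta_T]$ is no larger than on the original channel, and
\begin{align}
\E\sum_b\left(\kappa F_b^--F_b\right)\le2\kappa k^{-1/4}T. \label{budget}
\end{align}
\end{lemma}

For a classical policy, $F_b\ge0$. For a quantum policy with $\delta=0$, we have $\kappa=0$, and $\sum_bF_b$ is the entropy of all received qudits. In both cases the lemma holds with $s'=s$. The next two subsections prove it for quantum policies with $\delta>0$.

Let $R_t$ and $X_t$ be the sets of qudits received and erased up to slot $t$. Put $h_t=S(A_t|R_{t-1})$, where $A_t$ is empty in a silent slot. Then $Z_t$ is independent of $h_t$, and the chain rule gives
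\begin{align}
F_b=\sum_{t\in b}Z_th_t. \label{chain}
\end{align}

\subsection{Policies With Feedback}
We charge each erasure for the entanglement that it destroys, in the spirit of \cite{LLS}. Let
\begin{align}
\Phi_t=\tfrac12\left[S(R_t)+S(R_t|X_t)\right].
\end{align}
This is the expression that defines squashed entanglement \cite{CW}, with the erased qudits as the conditioning system. We have $\Phi_0=0$, and $\Phi_T\ge0$ by (\ref{wm}).

If $A_t$ is received, then by (\ref{ssa}),
\begin{align}
\Phi_t-\Phi_{t-1}=\tfrac12\left[h_t+S(A_t|R_{t-1}X_{t-1})\right]\le h_t.
\end{align}
If $A_t$ is erased, then
\begin{align}
\Phi_t-\Phi_{t-1}=\tfrac12\left[S(A_t|R_{t-1}X_{t-1})-S(A_t|X_{t-1})\right].
\end{align}
This is at most $0$ by (\ref{ssa}), and at most $h_t$ by (\ref{ssa}) and (\ref{wm}). It is therefore at most $-h_t^-$. Summing and taking expectations gives $s\sum_t\E[h_t]\ge\delta\sum_t\E[h_t^-]$. By (\ref{chain}),
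\begin{align}
\E\sum_bF_b\ge\delta\sum_t\E[h_t^-]\ge\frac\delta s\,\E\sum_bF_b^-.
\end{align}
Since $\delta/s=1/r-1\ge\kappa$, Lemma~\ref{lem:budget} holds with $s'=s$.

\subsection{Policies Without Feedback}
Condition on the seed and the arrivals. The state of the transmitted qudits is then fixed and does not depend on the erasures. Let $w=k^{-1/4}$, and consider a success probability $\sigma\in[s,s+w]$. For large $k$, we have $\sigma<1$ and $2\sigma-1\le\rho$. Write $\bar h_t=\E[h_t]$. We first show that
\begin{align}
\sum_t\bar h_t\ge\kappa\sum_t(\bar h_t)^-, \label{mean}
\end{align}
using the random-subset technique of \cite{GHW,MW}.

If $\sigma\le\frac12$, we can draw two disjoint sets of earlier qudits, each distributed as $R_{t-1}$. Then (\ref{wm}) gives $\bar h_t\ge0$, and (\ref{mean}) follows.

If $\sigma>\frac12$, put each qudit of $R_T$ into a set $R'$ with probability $(1-\sigma)/\sigma$, and into $R''$ otherwise. The pairs $(R'',R')$ and $(R'',X_T)$ have the same law. Hence (\ref{wm}) gives $\E[S(R''|R')]\ge0$, and so $\E[S(R_T)]\ge\E[S(X_T)]$.

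Let $x_t=\E[S(A_t|X_{t-1})]$. The same thinning and (\ref{ssa}) give $x_t\ge\bar h_t$, while (\ref{wm}) gives $x_t\ge-\bar h_t$. By the chain rule,
\begin{align}
\sigma\sum_t\bar h_t&=\E[S(R_T)]\ge\E[S(X_T)]\nonumber\\
&=(1-\sigma)\sum_tx_t\ge(1-\sigma)\sum_t|\bar h_t|.
\end{align}
Substituting $|x|=x+2x^-$ yields (\ref{mean}), because
\begin{align}
\frac{2(1-\sigma)}{2\sigma-1}=\frac1{2\sigma-1}-1\ge\kappa .
\end{align}

By (\ref{chain}) and (\ref{mean}), $\sum_b\E[F_b]\ge\kappa\sum_b(\E[F_b])^-$. Also, $\E[F_b^-]\le(\E[F_b])^-+\sqrt{\Var(F_b)}$. Therefore
\begin{align}
\E\sum_b\left(\kappa F_b^--F_b\right)\le\kappa\sum_b\sqrt{\Var(F_b)}. \label{gap}
\end{align}
It remains to bound the variance. The difficulty is that $F_b$ depends on arbitrarily many earlier erasures. We remove it by averaging over $\sigma$, a perturbation similar to that of \cite{montanari}.

Let $\partial_j$ be the change in $F_b$ when $Z_j$ is switched from $0$ to $1$. If slot $j$ lies in block $b$, then $|\partial_j|\le1$ by (\ref{dim}). If it lies earlier, let $G'$ be the other qudits received before block $b$. Then
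\begin{align}
\partial_j=S(A_j|G'G_b)-S(A_j|G')\in[-2,0],
\end{align}
so $\partial_j^2\le-2\partial_j$. Later slots do not affect $F_b$.

The polynomial $f(\sigma)=\E[F_b]$ satisfies $|f|\le\ell$ and $f'(\sigma)=\sum_j\E[\partial_j]$. The sum of $-\E[\partial_j]$ over the earlier slots is thus at most $\ell-f'(\sigma)$. The Efron--Stein inequality \cite{BLM} now gives
\begin{align}
\Var(F_b)\le\sigma(1-\sigma)\sum_j\E[\partial_j^2]\le\frac{3\ell-2f'(\sigma)}{4}.
\end{align}
The average of the right side over $\sigma\in[s,s+w]$ is at most $3\ell/4+\ell/w\le2\ell/w$.

Average (\ref{gap}) over $\sigma$, the seed and the arrivals. By Jensen's inequality, the result is at most
\begin{align}
\kappa\,\frac T\ell\sqrt{\frac{2\ell}{w}}\le2\kappa k^{-1/4}T .
\end{align}
Hence some $\sigma=s'$ satisfies (\ref{budget}). Finally, couple the two channels so that the better one delivers a superset of the qudits. The receiver can ignore the extra ones, so the age does not increase. This completes the proof of Lemma~\ref{lem:budget}.

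\subsection{The Average AoI}
From now on, we work on the channel with success probability $s'$. Energy causality gives $\E\sum_bg_b\le s'pT$. Set $m_{N+1}=1$. Since $T\ge k^2$, Lemmas~\ref{lem:path} and~\ref{lem:budget} give
\begin{align}
\E\sum_{i=1}^{N+1}c_\rho(m_i)\le(p+o(1))\frac TL. \label{energy}
\end{align}
The $Y_i$ sum to $T$, so we can define a random variable $M\in[\frac12,1]$ by
\begin{align}
\E[\phi(M)]=\frac1T\,\E\sum_{i=1}^{N+1}Y_i\,\phi(m_i)
\end{align}
for all bounded $\phi$. By the Cauchy--Schwarz inequality and (\ref{energy}),
\begin{align}
\E\sum_iY_i^2&\ge\frac{\left(\E\sum_iY_i\sqrt{c_\rho(m_i)}\right)^2}{\E\sum_ic_\rho(m_i)}\nonumber\\
&\ge\frac{LT}{p+o(1)}\left(\E\sqrt{c_\rho(M)}\right)^2. \label{square}
\end{align}

We next bound the delays. Call a block \emph{bad} if it has more than $p\ell+\sqrt k$ arrivals, or if $g_b$ exceeds $s'$ times its number of transmissions by more than $\sqrt k$. By Azuma's inequality, a block is bad with probability at most $2e^{-k/(2\ell)}$.

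Call $i$ \emph{exceptional} if $i=N+1$, or if $D_i<L/p$ and the window of $i$ contains a bad block. The $U_i$ are distinct integers, so one bad block accounts for $O(k)$ exceptional indices. Their total number $N_e$ therefore satisfies $\E[N_e]=o(T/k)$.

We claim that every other index satisfies
\begin{align}
D_i\ge L\tau(m_i)-o(k). \label{delay}
\end{align}
This is clear if $D_i\ge L/p$, since $\tau\le1/p$. Otherwise, the window has at most $D_i+2\ell$ slots and $O(k^{1/4})$ blocks, none of them bad. Its transmissions are limited both by its length and by $B$ plus its arrivals. Thus
\begin{align}
m_ik'\le\nu_i\le s'\min(D_i,B+pD_i)+O(k^{3/4}),
\end{align}
which gives (\ref{delay}).

Our goal is $\E[\Delta_T]\ge(V(\rho)-o(1))LT$. Taking $M=1$ in (\ref{Vdef}) shows that $V(\rho)\le3/(2p)$. By (\ref{area}), we may therefore assume that $\E\sum_iY_i^2\le3LT/p$. Then
\begin{align}
\E\sum_{i\text{ exceptional}}Y_i\le\Big(\E[N_e]\;\E\sum_iY_i^2\Big)^{1/2}=o(T).
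\end{align}
Together with (\ref{delay}), this gives
\begin{align}
\E\sum_iY_iD_i\ge\left(\E[\tau(M)]-o(1)\right)LT. \label{linear}
\end{align}
Substituting (\ref{square}) and (\ref{linear}) into (\ref{area}) gives the goal. By Lemma~\ref{lem:budget}, the same bound holds on the original channel. Letting $T\to\infty$ gives $\Delta^*\ge(V(\rho)-o(1))L$.

If $r<1$, let $\rho\downarrow r$. On the compact set of laws satisfying (\ref{three}), the objectives in (\ref{Vdef}) are continuous and increase pointwise to the objective for $r$. Their sublevel sets are nested and compact, so $V(\rho)\to V(r)$, also when $r=0$. This completes the proof of Theorem~\ref{main}.

\section{The Value of Entanglement}
The classical baseline is $V(0)=\tau(1)+1/(2p)$. It equals $3/(2p)$ without a battery, and $1+1/(2p)$ when $\beta\ge1-p$. These are the leading terms of the rateless best-effort scheme of \cite{BU}, and of its save-and-transmit scheme with a saving phase of $(1-p)L/p$ slots. Any gain over $V(0)$ is thus a gain over those schemes and over every other classical policy.

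\begin{corollary}\label{cor:closed}
For $r>0$, let $\gamma=\sqrt{(1+1/r)/2}-1$ and
\begin{align}
v(p)=\begin{cases}
1+\frac1{2p}, & p\le2\gamma,\\[2pt]
1+\frac1{2\gamma}-\frac p{8\gamma^2}, & 2\gamma<p<2\gamma(1+\gamma),\\[2pt]
\frac12+\frac{(1+\gamma)^2}{2p}, & p\ge2\gamma(1+\gamma).
\end{cases}
\end{align}
If $\beta\ge1-p$, then $V(r)=v(p)$, and $V(r)<V(0)$ exactly when $r>2/(2+4p+p^2)$.

If $\beta=0$, then $V(r)=v(1)/p$, and $V(r)<V(0)$ exactly when $r>2/7$. This means $\delta<5/7$ with feedback and $\delta<5/14$ without, for every $p$.
\end{corollary}

\begin{IEEEproof}
If $\beta\ge1-p$, then $\tau(m)=m$, and we may take $M\in\{\frac12,1\}$. With $x=\mathbb{P}[M=\frac12]$, the objective is
\begin{align}
1-\frac x2+\frac{(1+\gamma x)^2}{2p}.
\end{align}
Minimizing this convex function over $[0,1]$ gives $v(p)$. The minimum is below the value at $x=0$ exactly when $p>2\gamma$, which is the stated condition on $r$. If $\beta=0$, then $\tau(m)=m/p$, and the objective is $1/p$ times the one for $p=1$.
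\end{IEEEproof}

In the middle case, the optimal $x$ lies strictly between $0$ and $1$. The policy then mixes ordinary updates with fully dense ones, and waits $1+\gamma$ times longer before each dense update. Every constant $M$ is strictly worse, because $\sqrt{c_r}$ is strictly concave.

\begin{corollary}
For every $p$, $\delta$ and $\beta$, the following hold.
\begin{enumerate}
\item $V(0)<2V(r)$, and no smaller constant works for all parameters.
\item If $\delta>0$ and $V(1-\delta)<V(0)$, then feedback strictly lowers the leading term for quantum policies.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
We have $V(r)\ge V(1)=\tau(\frac12)+\frac1{2p}>\frac1{2p}$, and $\tau(1)\le\tau(\frac12)+\frac1{2p}$. Hence $V(0)\le V(r)+\frac1{2p}<2V(r)$. For $\delta=0$, $\beta=\frac12$ and $p\le\frac12$, the ratio $V(0)/V(1)$ is $2/(1+p)$, which tends to $2$ as $p\to0$.

For the second part, take a minimizer $M$ for the case without feedback. If $M=1$ surely, its value is $V(0)$, and the claim is the hypothesis. Otherwise $\mathbb{P}[M<1]>0$, and raising $r$ to $1-\delta$ strictly lowers the objective at this $M$.
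\end{IEEEproof}

\section{Numerical Results}
Table~\ref{tab} evaluates Corollary~\ref{cor:closed} at $\delta=0.3$, for the four recharge rates used in \cite{BU}.

\begin{table}[h]
\caption{Limit of $\Delta^*/L$ for $\delta=0.3$.}
\label{tab}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llcccc}
\hline
Battery & Policies & $p=1$ & $0.7$ & $0.4$ & $0.2$\\
\hline
none & classical & 1.500 & 2.143 & 3.750 & 7.500\\
 & quantum, no feedback & 1.375 & 1.964 & 3.438 & 6.875\\
 & quantum, feedback & 1.107 & 1.582 & 2.768 & 5.536\\
\hline
infinite & classical & 1.500 & 1.714 & 2.250 & 3.500\\
 & quantum, no feedback & 1.375 & 1.709 & 2.250 & 3.500\\
 & quantum, feedback & 1.107 & 1.367 & 2.018 & 3.500\\
\hline
\end{tabular}
\end{table}

Without a battery, entanglement with feedback lowers the leading term by $26\%$ at every recharge rate. At $p=0.7$ the resulting value, $1.582$, is below the classical optimum with an infinite battery, $1.714$. By Corollary~\ref{cor:closed}, this happens exactly when $p>v(1)-\frac12$, which is about $0.607$ here and is $\frac12$ on a noiseless channel.

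With an infinite battery, the gain disappears as $p$ decreases. The wait for energy then dominates the age, and the energy lost in erased pairs outweighs the shorter delay. The two ways of saving thus complement each other. A battery is worth most when energy is scarce, and is worth nothing at $p=1$, where stored entanglement still helps.

All these values are leading terms for long updates and noiseless memories. We have not determined the effect of memory noise, of small alphabets, or of feedback that carries more than the erasure pattern.

\end{document}
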